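# The Price of Truncation in Deterministic Online Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truncating a loss protects online support vector regression from outliers but destroys convexity. This study measures the resulting worst-case regret for the truncated ε-insensitive pinball loss. Learners are deterministic, fix their hypothesis before each sample, and pay the regularized instantaneous risk on an arbitrary stream. In units of the largest weighted loss, our bounds depend on one number, $A=CX^2\max\{1,\tau\}^2/(\delta-\varepsilon)$. With steps proportional to $t^{-1/2}$, the gradient algorithm TIPOSVR has worst-case asymptotic regret exactly $A/2$ per round, for every kernel. For $A\le2$, the minimax value for the worst kernel is exactly $A/8$, and gradient descent with a modified score function attains it. For $A>2$, no bounded score function attains the minimax value. As $A\to\infty$, the worst-kernel value is $1-\Theta(A^{-1/3})$, whereas score functions reach only $1-\Theta(A^{-1/2})$. The optimal exponent is achieved by a sign algorithm that predicts zero whenever its iterate is too large.

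**Keywords:** online learning; support vector regression; truncated loss; minimax regret; deterministic algorithm

**MSC:** 68Q32; 68T05; 62G35

## 1. Introduction

Online support vector regression (SVR) updates a function $f$ in a reproducing kernel Hilbert space $\mathcal H$ after each sample $(x,y)$. Its performance is measured by the regularized instantaneous risk

$$R(f;x,y)=\tfrac12\|f\|^2+C\,L_{TIP}(f(x)-y).\tag{1}$$

To handle skewed noise and outliers, Shan et al. [1] introduced the truncated ε-insensitive pinball loss (TIPL)

$$L_{TIP}(u)=\min\{\delta-\varepsilon,\ \max\{u-\varepsilon,\,-\tau u-\varepsilon,\,0\}\}.\tag{2}$$

Their algorithm, TIPOSVR, is online gradient descent (OGD) on (1). Its analysis assumes that the residuals avoid certain intervals next to the truncation points.

A learner cannot enforce such an assumption. We therefore ask how much regret truncation forces on a deterministic learner when the stream is arbitrary, and whether any gradient update pays only that amount.

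Let $X^2=\max_xk(x,x)$, where $k$ is the kernel, and put

$$A=\frac{CX^2\max\{1,\tau\}^2}{\delta-\varepsilon},\qquad G(A)=\begin{cases}A/8,&A\le2,\\[2pt] \big(1-1/\sqrt{2A}\big)^2,&A>2.\end{cases}\tag{3}$$

The *rate* of a learner is its worst-case asymptotic regret per round, divided by $C(\delta-\varepsilon)$. A *score method* is TIPOSVR, with steps proportional to $t^{-1/2}$, in which $L_{TIP}'$ is replaced by any bounded function of the residual. Let $V^*$ be the minimax rate, for the worst kernel, of deterministic learners that choose $f\in\mathcal H$ before seeing the sample. We prove four results.

1. For every kernel, TIPOSVR has rate exactly $A/2$, and the best score method has rate exactly $G(A)$.
2. We have $V^*=G(A)$ if and only if $A\le2$. If $A\le4/3$, or if $\tau=1$ and $A\le2$, the minimax rate is $A/8$ for every kernel. TIPOSVR then pays exactly four times the necessary amount.
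3. For $A>2$,
$$\frac1{1+A^{1/3}}\le1-V^*\le\frac3{2A^{1/3}}.$$
The left inequality comes from a new algorithm with the same order of cost per round as TIPOSVR.
4. The convergence theorem of [1] fails as stated. We give a counterexample and a condition under which its $T^{-1/2}$ rate holds.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 contains the results and proofs. Section 5 evaluates the bounds, and Section 6 states what remains open.

## 2. Literature Review

### 2.1. Robust Loss Functions

TIPL extends the symmetric Canal loss of Liang et al. [2], from which [1] also takes its method of analysis. Scores that descend linearly to zero are due to Hampel [3]. The optimal score below has such a descent. It comes from convexifying the loss plus a quadratic, a construction known as the proximal hull [4] or quadratic envelope [5]. Our contribution concerning this construction is the exact range in which it is minimax.

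### 2.2. Online Learning Algorithms

Kernel OGD goes back to Kivinen et al. [6], and the regret analysis of OGD to Zinkevich [7]. The closest lower bound is that of Suggala and Netrapalli [8]. By placing a tent-shaped loss on each prediction, they show that deterministic learners have linear regret for general non-convex losses. Their construction has no regularizer, and they do not determine a minimax constant.

With randomization and an optimization oracle, sublinear regret is possible in finite dimension [8,9]. Linear regret of OGD is known for some hidden-convex losses [10]. Pedramfar et al. [11] determine an exact approximation coefficient for tilted convex losses. Their barrier is computational, while ours holds without computational limits.

Several of our tools are borrowed. Lemma 2 is an instance of the principle that OGD has small regret along fields with a potential [12]. Lemma 4 combines an approachability condition in the style of Blackwell [13] with the expert construction of Ben-David et al. [14]. Our simplex lower bound is a quantitative version of the Helly-type obstructions to proper learning in [15,16].

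## 3. Preliminaries

### 3.1. Online SVR

Assume $C,\tau>0$ and $0\le\varepsilon<\delta$. Assume also that $k(x,x)$ attains a finite positive maximum $X^2$ at some $x_0$.

In round $t$, the learner chooses $f^{t-1}\in\mathcal H$ as a deterministic function of the past. It then receives an arbitrary input $x_t$ and label $y_t\in\mathbb R$. Write $u_t=f^{t-1}(x_t)-y_t$, $R_t=R(\cdot\,;x_t,y_t)$, and

$$\mathrm{Reg}_T=\sum_{t=1}^TR_t(f^{t-1})-\inf_{g\in\mathcal H}\sum_{t=1}^TR_t(g).$$

Since the learner is deterministic, a stream that reacts to its hypotheses can be fixed in advance.

### 3.2. Normalization

Put $h=\delta-\varepsilon$ and $\sigma=\max\{1,\tau\}$. Measure labels in units of $h/\sigma$, hypotheses in units of $h/(\sigma X)$, and risks in units of $Ch$. With $\phi(x)=k(x,\cdot)/X$, predictions become $f(x)=\langle f,\phi(x)\rangle$, where $\|\phi(x)\|\le1$. Equation (1) becomes

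$$R(f;x,y)=\frac{\|f\|^2}{2A}+L(f(x)-y),\qquad L(u)=\min\{1,\ s\cdot\operatorname{dist}(u,I)\}.\tag{4}$$

Here $I\ni0$ is the closed insensitive band. The slope $s$ is $1/\sigma$ on one side of $I$ and $\tau/\sigma$ on the other. Replacing $(f,y)$ by $(-f,-y)$ if necessary, we assume that the left slope is $1$. We use these units from now on and write $\phi_0=\phi(x_0)$.

The rate of a learner is $\limsup_T T^{-1}\sup_{\text{streams}}\mathrm{Reg}_T$. The minimax rates are

$$V(k)=\limsup_{T\to\infty}\frac1T\inf_{\text{learners}}\ \sup_{\text{streams}}\mathrm{Reg}_T,\qquad V^*=\sup_kV(k),$$

where the last supremum is over kernels with the given $X$. Predicting zero shows that $V^*\le1$.

Fix $0<\eta\le1$, and set $\gamma_t=\eta t^{-1/2}$ and $c_\eta=2/\eta+4\eta$. The score method with bounded score $\psi$ is

$$f^0=0,\qquad f^t=(1-\gamma_t)f^{t-1}-\gamma_tA\,\psi(u_t)\phi(x_t).\tag{5}$$

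TIPOSVR is the case $\psi=L'$, with a one-sided derivative at each kink.

## 4. Regret of Deterministic Online SVR with TIPL

### 4.1. Properties of the Loss and the Risk

Write $z_\pm=\max\{\pm z,0\}$ and $\Lambda(z)=\min\{z_+,1\}$. Let $\varsigma(u)=1$ for $u<0$ and $\varsigma(u)=-1$ otherwise.

**Property 1.** *For all $u,v$, we have $L(u)-L(v)\le\Lambda\big(\varsigma(u)(v-u)\big)$.*

**Proof.** The loss does not decrease as the residual moves away from zero. It is also 1-Lipschitz with values in $[0,1]$. □

**Property 2.** *For each $w\in\mathbb R$ there is a label $y(w)$ such that*

$$L(b-y(w))=1\quad(b\le w),\qquad L(b-y(w))\le1-(b-w)\quad(b\le w+1).$$

**Proof.** Choose $y(w)$ so that $w+1-y(w)$ is the left endpoint of $I$. □

**Lemma 1.** *The infimum in $\mathrm{Reg}_T$ may be restricted to $\|g\|\le A$.*

**Proof.** Suppose $\|g\|>A$ and rescale $g$ to norm $A$. Each loss rises by at most $\|g\|-A$. The regularizer falls by $(\|g\|^2-A^2)/(2A)\ge\|g\|-A$. □

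**Lemma 2.** *Let $m_0=0$ and $m_t=(1-\gamma_t)m_{t-1}+\gamma_t\nu_t$, where $\|\nu_t\|\le S$. Let $\|g\|\le S$ and $r_t=\|g-m_{t-1}\|$. For every continuous non-increasing $\beta:[0,\infty)\to[0,1]$,*

$$\sum_{t=1}^T\beta(r_t)\langle\nu_t-m_{t-1},\,g-m_{t-1}\rangle\le c_\eta S^2\sqrt T.$$

**Proof.** By induction, $\|m_t\|\le S$. The function $\Phi(q)=\frac12\int_0^q\beta(\sqrt p)\,dp$ is concave, and $0\le\Phi(r_t^2)\le2S^2$. Concavity gives

$$\Phi(r_{t+1}^2)\le\Phi(r_t^2)+\tfrac12\beta(r_t)(r_{t+1}^2-r_t^2).$$

Expanding $r_{t+1}^2$ shows that the $t$th summand is at most

$$\frac{\Phi(r_t^2)-\Phi(r_{t+1}^2)}{\gamma_t}+2S^2\gamma_t.$$

Summation by parts bounds the total by $2S^2/\gamma_T+4S^2\eta\sqrt T$. □

We shall also use the identity

$$\tfrac12\big(\|m\|^2-\|g\|^2\big)=\langle m,m-g\rangle-\tfrac12\|g-m\|^2.\tag{6}$$

### 4.2. Exact Rates of TIPOSVR and Other Score Methods

Define

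$$D(u,\lambda)=\sup_{v\in\mathbb R}\Big\{L(u)-L(v)+\lambda(v-u)-\frac{(v-u)^2}{2A}\Big\}.\tag{7}$$

**Theorem 1.** *Let $M=\max\{1,\sup|\psi|\}$. For every kernel and stream, the method (5) satisfies*

$$\mathrm{Reg}_T\le\sum_{t=1}^TD(u_t,\psi(u_t))+c_\eta AM^2\sqrt T.$$

*Its rate is exactly $\sup_uD(u,\psi(u))$.*

**Proof.** Fix $\|g\|\le A$. Put $f=f^{t-1}$, $v=g(x_t)-y_t$ and $\nu_t=-A\psi(u_t)\phi(x_t)$. By (6),

$$R_t(f)-R_t(g)-\frac{\langle\nu_t-f,g-f\rangle}A=L(u_t)-L(v)+\psi(u_t)(v-u_t)-\frac{\|g-f\|^2}{2A}.$$

Since $|v-u_t|\le\|g-f\|$, the right side is at most $D(u_t,\psi(u_t))$. Lemma 2 with $\beta=1$ and $S=AM$ gives the upper bound.

Conversely, fix $u,v$ and take $x_t=x_0$ and $y_t=f^{t-1}(x_0)-u$. Every residual equals $u$. Since $\sum\gamma_t=\infty$, we have $f^t\to f^\infty=-A\psi(u)\phi_0$. For $g=f^\infty+(v-u)\phi_0$, the difference $R_t(f^{t-1})-R_t(g)$ tends to the expression in braces in (7), with $\lambda=\psi(u)$. □

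We now define the optimal score $\psi^*$. It vanishes on $I$. At distance $p>0$ from $I$, on a side with slope $s$, it has the sign of $u$ and magnitude

$$|\psi^*(u)|=\min\Big\{s,\frac{(P_s-p)_+}A\Big\},\qquad P_s=\begin{cases}1/s+As/2,&As^2\le2,\\ \sqrt{2A},&As^2>2.\end{cases}\tag{8}$$

For $A\le2$, this replaces each outer jump of $L'$ by a linear descent centered at the truncation point.

**Lemma 3.** *Let $u$ lie at distance $p\ge0$ beyond an endpoint of $I$, on a side with slope $s$ and outward direction $o=\pm1$. For $\lambda\ge0$ and $0\le s'\le s$,*

$$D(u,o\lambda)\le L(u)+\max\Big\{\frac{A\lambda^2}2-1,\ \frac{A(s'-\lambda)^2}2-s'p\Big\}.\tag{9}$$

**Proof.** With $q=p+o(v-u)$, we have $L(v)\ge\min\{1,s'q\}$. Substitute each branch into (7) and maximize the resulting quadratic. □

**Theorem 2.** *For every kernel and every $A>0$:*

*(i) TIPOSVR has rate $A/2$.*

*(ii) Every score method has rate at least $G(A)$, and $\psi^*$ has rate exactly $G(A)$.*

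**Proof.** On $I$ we have $D(u,0)=0$. In the setting of Lemma 3, let $\omega=p-1/s$ be the signed distance beyond the truncation point. Taking $s'=s$ in (9) gives

$$D(u,o\lambda)\le\max\Big\{\frac{A\lambda^2}2-s\omega_-,\ \frac{A(s-\lambda)^2}2-s\omega_+\Big\}.\tag{10}$$

(i) Apart from the zero score on $I$, TIPOSVR uses $\lambda=s$ with $\omega\le0$, or $\lambda=0$ with $\omega\ge0$. Hence

$$D(u,L'(u))\le s\big(As/2-|\omega|\big)_+\le A/2.\tag{11}$$

For the reverse inequality, take $u$ on the left side with $0<p<1$, and $v=u-A$. Then $D(u,-1)\ge p-1+A/2$. Let $p\uparrow1$ and apply Theorem 1.

(ii) We first bound $D(u,\psi^*(u))$.

Suppose $As^2\le2$. If $|\omega|\le As/2$, then $\lambda=s/2-\omega/A$, and both entries in (10) equal $(As/2-|\omega|)^2/(2A)\le G(As^2)$. Otherwise $\psi^*=L'$, and (11) gives $D\le0$.

Suppose $As^2>2$. Put $P=\sqrt{2A}$ and use (9) with $s'=P/A<s$. For $p\le P$, both entries equal $(1-p/P)^2-1$. For $p\ge P$, both are at most $-1$. Thus

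$$D(u,\psi^*(u))\le\min\{sp,1\}-1+(1-p/P)_+^2.$$

The right side vanishes at $p=0$, is convex on $[0,1/s]$, and is non-increasing afterwards. Its maximum is therefore $G(As^2)$, at $p=1/s$. Since $G$ is increasing and $s\le1$, the rate of $\psi^*$ is at most $G(A)$.

For the lower bound, let $u$ be the left truncation point. Let $v$ lie at a random distance $q\ge0$ to the left of $I$, with $\mathbb Eq=1$. The linear term in (7) has mean zero, so for every $\lambda$,

$$D(u,\lambda)\ge1-\mathbb E\min\{q,1\}-\frac{\operatorname{Var}q}{2A}.$$

If $A\le2$, take $q=1\pm A/2$ with equal probabilities. If $A>2$, take $q=P$ with probability $1/P$ and $q=0$ otherwise. In both cases the right side is $G(A)$. □

**Corollary 1.** *Let $N_T$ count the rounds in which the residual of TIPOSVR, measured in the original units, satisfies*

$$|u_t-\delta|<CX^2/2\qquad\text{or}\qquad|u_t+\delta/\tau|<CX^2\tau/2.$$

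*Then the normalized regret is at most $AN_T/2+c_\eta A\sqrt T$. In particular, the average regret is at most $O(T^{-1/2})$ whenever $N_T=O(\sqrt T)$.*

**Proof.** The bound (11) vanishes outside these two intervals. Apply Theorem 1. □

**Remark 1.** These intervals extend to both sides of the truncation points. Theorem 1 of [1] asserts vanishing average regret when only intervals on the outer sides are avoided, both by the residuals and by an auxiliary quantity $t_0$. The following example shows that this is insufficient.

Take $k\equiv1$, $C=\tau=\varepsilon=1$, $\delta=2$ and $\eta=1/20$. Set $y_t=15/8$ if $f^{t-1}\le0$, and $y_t=-15/8$ otherwise. By induction, $f^t=(1-\gamma_t)f^{t-1}+\gamma_t\operatorname{sign}y_t$ and $|f^t|\le1/20$. The learner pays at least $7/8$ per round. The comparator $\pm1/2$ with the majority sign has average risk at most

$$\tfrac18+\tfrac12\big(\tfrac38+1\big)=\tfrac{13}{16}.$$

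Thus $\mathrm{Reg}_T\ge T/16$. Since $13/16<7/8-1/20$, the best comparator differs from every iterate. The quantity $t_0$ is therefore defined, and in one dimension it equals $y_t$. All residuals and labels lie in $(-2,2)$, so the assumptions of that theorem hold.

### 4.3. Gated Online SVR

For large $A$, the best score method improves on the trivial rate $1$ by about $\sqrt{2/A}$. The following algorithm does better. Let $a>0$ solve

$$a^2(1+a)=A.$$

**Algorithm 1: Gated online SVR.**

Set $m_0=0$. For $t=1,2,\dots$:

1. If $\|m_{t-1}\|\le\sqrt2\,a$, the round is *active*. Output $f^{t-1}=m_{t-1}$, receive $(x_t,y_t)$, and set
$$m_t=(1-\gamma_t)m_{t-1}+\gamma_ta^2\varsigma(u_t)\phi(x_t).$$
2. Otherwise, the round is *idle*. Output $f^{t-1}=0$ and set $m_t=(1-\gamma_t)m_{t-1}$.

The norm of $m_t$ can be updated from its previous value, $m_{t-1}(x_t)$ and $k(x_t,x_t)$. The gate therefore adds one kernel evaluation and constant work per round.

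**Theorem 3.** *For every kernel, stream and $A>0$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le\frac a{1+a}\,T+c_\eta A\sqrt T.$$

**Proof.** Fix $\|g\|\le A$ and a round $t$. Write

$$m=m_{t-1},\quad r=\|g-m\|,\quad c=\langle m,m-g\rangle,\quad\beta=\min\Big\{1,\frac{1+a}{1+r}\Big\},\quad w=\frac\beta{1+a}=\frac{\beta a^2}A.$$

Let $\nu_t=a^2\varsigma(u_t)\phi(x_t)$ in an active round and $\nu_t=0$ in an idle one. By Lemma 2 with $S=A$, it suffices to prove

$$E:=R_t(f^{t-1})-R_t(g)-\frac\beta A\langle\nu_t-m,g-m\rangle\le\frac a{1+a}.\tag{12}$$

*Active round.* Put $z=\varsigma(u_t)\langle\phi(x_t),g-m\rangle$. The inner product in (12) equals $a^2z+c$. Since $z\ge-r$ and $w(1+r)\le1$, we have $\Lambda(z)\le1-w+wz$. Property 1 and (6) give

$$E\le1-w+\frac{(1-\beta)c-r^2/2}A.$$

If $r\le a$, then $\beta=1$ and (12) follows. If $r>a$, then $w=1/(1+r)$ and $1-\beta=(r-a)/(1+r)$. Using $c\le\sqrt2\,ar$ and writing $\zeta=r/a$, we obtain

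$$A\Big(E-\frac a{1+a}\Big)\le\frac{(r-a)(a^2+\sqrt2\,ar)}{1+r}-\frac{r^2}2\le\frac{a^3}r\Big[(\zeta-1)(1+\sqrt2\,\zeta)-\frac{\zeta^3}2\Big].$$

The bracket is negative, because $\sqrt2<10/7$ and

$$7\zeta^3-14(\zeta-1)\big(1+\tfrac{10}7\zeta\big)=\big(\zeta-\tfrac74\big)^2\big(7\zeta+\tfrac92\big)+\frac{10\zeta+7}{32}>0.$$

*Idle round.* Put $\rho=\|m\|>\sqrt2\,a$. We have $R_t(0)-R_t(g)\le1-\|g\|^2/(2A)$ and $\|g\|^2=\rho^2-2c+r^2$. Hence

$$E\le1-\frac1A\Big[\frac{\rho^2+r^2}2-(1-\beta)c\Big].$$

If $r\le a$, the bracket is at least $\rho^2/2\ge a^2$. If $r>a$, then $(1-\beta)c\le\rho(r-a)$, so the bracket is at least $(\rho-r)^2/2+\rho a\ge a^2$. Since $1-a^2/A=a/(1+a)$, this proves (12). □

### 4.4. Minimax Regret

To treat all deterministic learners, we reduce the problem to a single round.

**Lemma 4.** *For every kernel,*

$$V(k)=\sup_\mu\ \inf_{f\in\mathcal H}\ \sup_{x,y}\ \big\{R(f;x,y)-\mathbb E_{g\sim\mu}R(g;x,y)\big\},\tag{13}$$

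*where $\mu$ ranges over finitely supported probability measures on $\mathcal H$.*

**Proof.** Call the right side $V^\circ$. For fixed $\mu$, answer each hypothesis with a sample that nearly attains the inner supremum. The best point of $\operatorname{supp}\mu$ has cumulative risk at most the $\mu$-average. This gives $V(k)\ge V^\circ$.

For the converse, fix $T$ and $0<\theta<1$, and put $K=\lfloor A^2/\theta^2\rfloor$. An expert consists of a radius $B\in\{0,\theta,2\theta,\dots\}\cap[0,A+\theta]$ and a sequence $(j_t)\in\{-1,0,1\}^T$ with at most $K$ nonzero entries. Its hypotheses are

$$g^0=0,\qquad g^t=\Pi_B\big(g^{t-1}+\theta j_t\phi(x_t)\big),$$

where $\Pi_B$ projects onto the ball of radius $B$. There are $N\le(A/\theta+2)(2T+1)^K$ experts.

Given $\|g\|\le A$, choose $B\in[\|g\|,\|g\|+\theta]$. Let $j_t$ be the sign of $g(x_t)-g^{t-1}(x_t)$ when its modulus exceeds $\theta$, and zero otherwise. Each nonzero step reduces $\|g-g^t\|^2$ by at least $\theta^2$. There are at most $K$ such steps, so this defines an expert. Its cumulative risk exceeds that of $g$ by at most $K+\theta(2+1/(2A))T$.

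For $N$ experts with losses in $[0,H]$, exponential weights produce distributions, depending only on the past, whose cumulative mean loss exceeds that of the best expert by at most $H\sqrt{(T/2)\ln N}$ [17, Theorem 2.2]. Here we may take $H=1+(A+1)^2/(2A)$.

In each round, let $\mu$ be the induced distribution of the experts' hypotheses. Output an $f$ for which the inner supremum in (13) is at most $V^\circ+\theta$. The average regret is at most $V^\circ+O(\theta)+o(1)$. Let $T\to\infty$ and then $\theta\to0$. □

**Theorem 4.**

*(i) If $A\le4/3$, or if $\tau=1$ and $A\le2$, then $V(k)=A/8$ for every kernel.*

*(ii) For the linear kernel on the unit ball of $\ell^2$, every integer $n\ge2$ and every $0<b\le1$,*

$$V(k)\ge\frac{(n-1)b}n-\frac{(n-1)^2b^2}{2A}.\tag{14}$$

**Proof.** We begin with (ii). Take unit vectors $x_1,\dots,x_n$ forming a regular simplex centered at the origin. Let $\mu$ be uniform on the points $g_j=-(n-1)b\,x_j$, so that $g_j(x_i)=b$ for $j\ne i$.

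Since $\sum_ix_i=0$, every $f$ has $f(x_i)\le0$ for some $i$. On the sample $(x_i,y(0))$ from Property 2, $f$ has loss $1$, while $n-1$ comparators have loss at most $1-b$. Lemma 4 gives (14).

In (i), the upper bound is Theorem 2. If $\tau=1$ and $A\le2$, let $\mu$ be uniform on $\pm(A/2)\phi_0$. At the input $x_0$, use the label $y(0)$ when $f(x_0)\le0$, and $-y(0)$ otherwise. As $L$ is even, the difference in (13) is at least $A/4-A/8=A/8$.

If $A\le4/3$, let $\mu$ be uniform on $\{0,A\phi_0\}$. Given $f$, put $z=f(x_0)$ and use the sample $(x_0,y(w))$ with $w=\max\{z,A-1\}$. Since $\|f\|\ge|z|$, the difference in (13) is at least

$$\frac{z^2}{2A}-\frac A4+\frac{A-w}2.$$

If $w=z$, this equals $A/8+(z-A/2)^2/(2A)$. If $w=A-1$, it is at least $1/2-A/4\ge A/8$. □

**Theorem 5.** *If $A\le2$, then $V^*=A/8$. If $A>2$, then $V^*<G(A)$ and*

$$\frac1{1+A^{1/3}}\le1-V^*\le\frac3{2A^{1/3}}.\tag{15}$$

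*Thus a score method has rate $V^*$ if and only if $A\le2$.*

**Proof.** For $A\le2$, combine Theorem 2 with (14) for $n=2$ and $b=A/2$. The left inequality in (15) follows from Theorem 3, since $a<A^{1/3}$. The right one follows from (14) with $b=1$ and $n=\lceil A^{1/3}\rceil$.

It remains to prove $V^*<G(A)$ for $A>2$. Put

$$P=\sqrt{2A},\quad Q=P-1>1,\quad G=\frac{Q^2}{P^2},\quad p_0=\frac QP>\frac12,\quad\xi=\frac{1-1/Q}2,\quad\theta=\frac\xi{64}.$$

Fix a kernel and $\mu$. By Property 1, the inner supremum in (13) is at most

$$U(f)=\frac{\|f\|^2-\mathbb E\|g\|^2}{P^2}+\sup_{d\in\mathcal H,\ \|d\|=1}\mathbb E\Lambda(\langle d,g-f\rangle).$$

We show that $\inf_fU(f)\le G-\theta^2/P^2$. This bound depends on neither $k$ nor $\mu$, so it suffices.

*Step 1: try the mean.* Let $m=\mathbb Eg$, $e=g-m$ and $\Sigma=\mathbb E\|e\|^2/P^2$. For a unit vector $d$ and $z=\langle d,e\rangle$, direct expansion gives

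$$Q^2+2Qz+\|e\|^2-P^2\Lambda(z)=\begin{cases}\|e+Qd\|^2,&z\le0,\\ \|e-d\|^2+P(P-2)(1-z),&0\le z\le1,\\ \|e-d\|^2+2P(z-1),&z\ge1.\end{cases}$$

Let $e'$ be a point of $\{d,-Qd\}$ nearest to $e$. Taking expectations and using $\mathbb Ez=0$, we get

$$\mathbb E\Lambda(z)-\Sigma\le G-\frac{\mathbb E\|e-e'\|^2}{P^2}.\tag{16}$$

If $U(m)\le G-\theta^2/P^2$, we are done. Otherwise, (16) gives a $d$ with $\mathbb E\|e-e'\|\le\theta$.

Let $p=\Pr(e'=d)$. Since $\mathbb Ee=0$ and $\mathbb Ee'=(pP-Q)d$, we have $|p-p_0|\le\theta$. As $\Lambda$ is 1-Lipschitz, $\mathbb E\Lambda(z)\ge p_0-2\theta$. Hence (16) yields

$$-\Sigma\le G-p_0+2\theta.\tag{17}$$

*Step 2: move away from the mean.* Consider $f_\pm=m\pm\xi d$. The two possible values of $e'\mp\xi d$ point in opposite directions, so any unit vector has positive inner product with at most one of them. The supremum in $U(f_+)$ is therefore at most

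$$\theta+\max\{p(1-\xi),\,1-p\}\le2\theta+p_0(1-\xi),$$

where we used $Q(1-\xi)\ge1$. Likewise, the supremum in $U(f_-)$ is at most $2\theta+p_0$. The first terms of $U(f_\pm)$ average to $\xi^2/P^2-\Sigma$. Using (17), $\xi<1/2$ and $P>2$,

$$\frac{U(f_+)+U(f_-)}2\le G+4\theta-\frac{p_0\xi}2+\frac{\xi^2}{P^2}\le G-\frac\xi{16}\le G-\frac{\theta^2}{P^2}.\qquad□$$

The lower bound on $V^*$ in (15) uses a linear kernel. The Gaussian kernel of [1] has the same limit.

**Proposition 1.** *Let $k(x,x')=\exp(-\kappa\|x-x'\|^2)$ on $\mathbb R^m$. For fixed $m,\kappa,\varepsilon,\delta,\tau$, we have $V(k)\to1$ as $C\to\infty$.*

**Proof.** We use two standard facts [18, Chapter 4]. Every polynomial times $e^{-\kappa\|x\|^2}$ belongs to $\mathcal H$. Each fixed partial derivative of $f\in\mathcal H$ is uniformly bounded by a constant times $\|f\|$.

Fix $n\ge2$ and put $\xi=A^{-1/(2n-3)}$. Constants below do not depend on $A$. Choose $Y$ such that $L(u)=1$ for $|u|\ge Y-1$. For $1\le i\le n$, set $x_i=(i\xi,0,\dots,0)$ and $y_i=(-1)^iY$.

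Let $g_j$ be $e^{-\kappa\|x\|^2}$ times a polynomial of degree at most $n-2$ in the first coordinate, chosen so that $g_j(x_i)=y_i$ for $i\ne j$. By Lagrange's formula, its coefficients are $O(\xi^{2-n})$. Hence $\|g_j\|^2/A=O(\xi)$. Let $\mu$ be uniform on the $g_j$.

If $L(f(x_i)-y_i)=1$ for some $i$, that sample makes the difference in (13) at least $1-1/n-O(\xi)$.

Otherwise, $(-1)^if(x_i)>1$ for all $i$. The finite difference of order $n-1$ along these points then has modulus above $2^{n-1}$, and it is also $O(\xi^{n-1}\|f\|)$. Thus $\|f\|^2/A\ge c/\xi$ for some $c>0$, and the difference in (13) exceeds $1$ for small $\xi$.

Therefore $\liminf_{C\to\infty}V(k)\ge1-1/n$ for every $n$. □

## 5. Numerical Illustration

Table 1 evaluates the formulas above and involves no simulation.

**Table 1.** Rates in units of $C(\delta-\varepsilon)$, rounded to three decimals.

| $A$ | TIPOSVR (exact) | Best score (exact) | Algorithm 1 (upper bound) | $V^*$ (lower bound) |
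|---|---|---|---|---|
| 1 | 0.5 | 0.125 | 0.430 | 0.125 |
| 2 | 1 | 0.250 | 0.500 | 0.250 |
| 12 | 6 | 0.633 | 0.667 | 0.500 |
| 36 | 18 | 0.778 | 0.750 | 0.625 |
| 1100 | 550 | 0.958 | 0.909 | 0.864 |

Algorithm 1 has a smaller rate than every score method whenever $A\ge36$. Indeed, then $a\ge3$, so $1-G(A)<\sqrt{2/A}\le1/(1+a)$.

The experiments in [1] use $X=1$, $\varepsilon=0.04$, $C\in\{0.1,0.5\}$, $\delta\in\{0.4,0.8,1.6\}$ and $\tau\le1.4$. Except when $(C,\delta)=(0.5,0.4)$, these values give $A<4/3$. For those settings, the score (8) is minimax for the Gaussian kernel and divides the worst-case rate of TIPOSVR by four.

## 6. Conclusions

For $A\le2$ and the worst kernel, truncation costs a deterministic learner exactly $C^2X^2\max\{1,\tau\}^2/8$ per round in the original units. Changing the score of TIPOSVR is enough to achieve this. Beyond that threshold, no score method is minimax. As $A\to\infty$, gating achieves the optimal order $A^{-1/3}$ of improvement over the trivial rate, with at least two thirds of the best possible leading constant.

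The exact value of $V^*$ for $A>2$ remains open, including the leading constant in (15). The results concern worst-case streams and a regularizer charged in every round. They do not rank the algorithms by prediction error on typical data.
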